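# A Quadratic Buffer Threshold for Minimax Exchange Algorithms with Inexact Subproblem Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**—The algorithms of Chang and Davisson seek a least favorable prior by solving a sequence of minimax problems on finite parameter sets. Their buffer size $J$ is tied to a bound $N$ on the number of local maxima of a risk function. We determine how the best possible iteration count depends on $N$ and $J$. The risk is Lipschitz in a parameter in $[0,1]$ and convex in the decision rule. An algorithm may choose its parameter sets and any positive subproblem tolerances freely, but it observes only the returned priors and the risk functions of their Bayes rules. For $N\le J<(N-1)(N-2)$, the optimal worst case number of iterations for accuracy $\epsilon$ is $(1/\epsilon)^{\Theta(N^2/J)}$ as $\epsilon\to0$. For $J\ge N^2$ it is logarithmic in $1/\epsilon$. The lower bounds hold for strictly convex loss. They also hold for exact subproblem solutions if the loss is merely convex, but the threshold disappears when exactness and strict convexity are combined. On a two-dimensional parameter space with $N\ge4$ and positive tolerances, no fixed buffer size gives a logarithmic count.

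## I. INTRODUCTION

A least favorable prior on an infinite parameter space is commonly computed by exchange. One solves the problem on a finite set, inspects the risk function of the resulting Bayes rule, and revises the set. Building on Nelson [2], Chang and Davisson [1] gave two algorithms of this type; see also [3], [4]. Their structural assumption is that a risk function has at most $N$ local maxima (their $N_0$). Their Algorithm I uses a buffer of $J\ge N$ parameters, subject to a Bayesian transitivity property, and their Corollary 3 identifies the two algorithms when $J=3N$. Their convergence theorems assume exact subproblem solutions and give no rate. For computation, they stop the subroutine at a positive tolerance.

We ask how fast such a procedure can be made by any rule for revising the parameter set. The natural guess is that a buffer of order $N$ is adequate, since some least favorable prior has at most $N$ atoms. For Lipschitz risks on an interval and positive tolerances, this guess is wrong by a factor of $N$. With $J=3N$ and $N\ge6$ fixed, every rule needs at least of order $(1/\epsilon)^{\lfloor (N-1)/5\rfloor}$ iterations in the worst case. The optimal exponent falls like $N^2/J$ as the buffer grows, and it stays at least one while $J<(N-1)(N-2)$. At $J=N^2$ the count becomes logarithmic. For $J\ge2N^2$ and small $\epsilon$, we determine it to within an absolute constant.

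Earlier rate results have a different character. Flinth, de Gournay, and Weiss [5], [6] prove eventual linear convergence of exchange and grid refinement methods under nondegeneracy conditions, with growing point sets. Aradillas Fernández *et al.* [7] obtain $O(\epsilon^{-2}\log I)$ iterations for decision problems in which one player has $I$ strategies. The closest lower bounds are the memory–query tradeoffs for convex optimization and feasibility [8]–[10]. In particular, Blanchard [9] finds a transition at memory quadratic in the dimension. Those results limit the number of stored bits. Here memory and computation are unlimited, the parameter is a scalar, and only the size of a subproblem is limited. We know of no earlier tradeoff between buffer size and iteration count in terms of the number of local maxima.

The lower bounds are the main contribution. They use a resisting oracle [11], a counting argument of the kind used for equivalence queries [12], and the scoring rule of [13]. The main task is to realize the oracle's answers in one convex problem in which *every* rule has at most $N$ local maxima. The upper bounds adapt known tools: halving [14], sampled nets [15], and Clarkson's use of subproblems of quadratic size [16]. The count that produces $N^2$ is also familiar from piercing unions of intervals [17], [18].

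Section II defines the model and proves the lower bounds. Section III gives a matching algorithm. Section IV examines the tolerance, and Section V evaluates the bounds in an example. The Appendix treats two-dimensional parameters.

## II. LOWER BOUNDS FOR ALGORITHMS BASED ON PARAMETER SETS OF BOUNDED SIZE

The following definitions and assumptions apply to a decision problem $(\Theta,D,R)$.

1) The parameter space is $\Theta=[0,1]$. The set $D$ of nonrandomized rules is a compact convex subset of a Euclidean space of any dimension. The risk $R(\theta,\delta)$ is jointly continuous, convex in $\delta$, and 1-Lipschitz in $\theta$.

2) For every $\delta\in D$, the function $R(\cdot,\delta)$ has at most $N$ local maximizers, counting endpoints and nonstrict maximizers. The class of problems satisfying 1) and 2) is $\mathcal P_N$. A problem is *strictly convex* if $R$ is strictly convex in $\delta$.

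3) For a prior $\tau$, put $r(\tau,\delta)=\int R(\theta,\delta)\,d\tau(\theta)$ and $r(\tau)=\min_\delta r(\tau,\delta)$. By the minimax theorem [19], every nonempty compact $S\subset\Theta$ carries a prior $\tau$ with a Bayes rule $\delta$ such that $\max_S R(\cdot,\delta)=r(\tau)$. This number is the largest Bayes risk of a prior on $S$. For $S=\Theta$ it is the minimax risk $V$. A prior is *$\epsilon$-least favorable* if $r(\tau)\ge V-\epsilon$.

4) A *query* is a nonempty finite set $S\subset\Theta$ together with a tolerance $\xi>0$. A *valid reply* is a prior $\tau$ on $S$ together with the entire function $R(\cdot,\delta)$ for a Bayes rule $\delta$ of $\tau$, such that
$$\max_{\theta\in S}R(\theta,\delta)-r(\tau)<\xi. \tag{2.1}$$
The reply is *exact* if the left side is zero.

5) An *exchange algorithm with buffer $J$* makes queries with $|S|\le J$, each an arbitrary function of all earlier replies. It then outputs a prior, which may have any support. One query is one iteration. Let $T(N,J,\epsilon)$ be the least number of iterations within which some such algorithm outputs an $\epsilon$-least favorable prior, for every problem in $\mathcal P_N$ and all valid replies.

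Three comments relate this model to [1].

a) Inequality (2.1) is the computational stopping test of the modified Nelson subroutine in [1]. Algorithm I of [1] is thus an exchange algorithm. So is Algorithm II, as long as its sets have at most $J$ points.

b) In [1], equalizer rules are exempt from the count of local maxima. We exempt none. This strengthens the lower bounds, while the upper bounds are claimed only for $\mathcal P_N$.

c) The algorithm learns about the problem only through replies. It can compute the risk of a randomization among returned rules. It cannot ask for the risk of another member of $D$, such as the average of two returned rules.

### A. Description of the Hard Problems

The idea is to place a small spike of risk in each of $N-1$ subintervals. A nearly least favorable prior must put most of its mass on the spikes. Each returned rule has at least one spike, but that spike lies beneath a larger function that does not depend on its position.

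Let $N\ge4$ and $0<\epsilon\le1/(512N^2)$. Fix $\kappa\in(0,\epsilon/4]$ and put
$$M=N-1,\qquad K=\Big\lfloor\frac1{64M^2\epsilon}\Big\rfloor,\qquad w=\frac1{2MK},\qquad \Delta=\frac{w}{8M}.$$
Then
$$K\ge8,\qquad K\ge\frac1{128M^2\epsilon},\qquad \Delta\ge4\epsilon. \tag{2.2}$$
Divide $[0,1]$ into $M$ equal open intervals, called *windows*. Divide each window into $K$ equal open intervals, called *cells*. The *tent* of an open interval $I$ is $\psi_I(\theta)=\operatorname{dist}(\theta,\mathbb R\setminus I)$. The tent of a cell has height $w$.

*Definition (Mask):* The *gaps* of a finite set $S$ are the open intervals into which $S$ cuts the windows. A *mask* for $S$ is the sum $f$ of the tents of some of these gaps, and $|f|$ denotes their number. The mask *hides* a cell $C$ if $C$ lies in one of the chosen gaps.

A mask is 1-Lipschitz and vanishes on $S$. If it hides $C$, then $\psi_C\le f$.

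For a prior $\tau$ with distribution function $F_\tau$, define
$$s(\theta,\tau)=\theta+\frac{\theta^2}2+\int_0^1\big(F_\tau(x)-\mathbf 1\{\theta\le x\}\big)^2dx .$$
The integral is the score of [13]. We have $0\le s\le5/2$ and
$$s(\theta,\tau)=s(0,\tau)+\int_0^\theta\big(x+2F_\tau(x)\big)\,dx .$$
Hence $s(\cdot,\tau)$ is strictly increasing, strictly convex, and 3-Lipschitz. Expanding the square gives
$$\int\big[s(\theta,\sigma)-s(\theta,\tau)\big]d\tau(\theta)=\int_0^1(F_\sigma-F_\tau)^2dx=:d(\sigma,\tau), \tag{2.3}$$
which is positive when $\sigma\ne\tau$.

*Definition (Planned Reply):* Given a query $(S,\xi)$ and a mask $f$ for $S$, put $\rho=\min\{1,\xi/(3\kappa)\}$. Let $\tau$ spread mass $\rho$ uniformly over $S$ and put the remaining mass on the largest point of $S$. The *planned reply* consists of $\tau$ and the function
$$\kappa s(\cdot,\tau)+\tfrac12f . \tag{2.4}$$

The support of $\tau$ is exactly $S$. On $S$, the function (2.4) is largest at the largest point. Its maximum on $S$ therefore exceeds its $\tau$-average by at most $\frac52\rho\kappa<\xi$. So a planned reply is valid in any problem in which (2.4) is the risk function of a Bayes rule of $\tau$.

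**Lemma 1:** Consider planned replies with distinct priors $\tau_1,\dots,\tau_k$ and masks $f_1,\dots,f_k$. Choose one cell $C_i$ in each window, and put $A_t=\{i: f_t\text{ hides }C_i\}$. Suppose that
$$A_t\ne\emptyset\quad\text{and}\quad |f_t|+|A_t|\le M\qquad(1\le t\le k). \tag{2.5}$$
Then there is a strictly convex problem in $\mathcal P_N$ in which

a) all these replies are valid;

b) no prior giving mass at most $1/2$ to $C_1\cup\dots\cup C_M$ is $\epsilon$-least favorable;

c) every rule in the convex hull of the Bayes rules of $\tau_1,\dots,\tau_k$ has maximum risk at least $V+3\epsilon$.

*Proof:* Let $D$ be the simplex of probability vectors $\lambda=(\lambda_0,\dots,\lambda_k)$, with vertices $e_0,\dots,e_k$. Let $\tau_0$ be the uniform distribution on $[0,1]$. Let $d_*>0$ be the smallest of $1$ and the numbers $d(\tau_t,\tau_u)$ for $0\le t<u\le k$. Put
$$\nu=\frac{\kappa d_*}{4},\qquad \eta=\frac1{2M},\qquad a_{0i}=\frac3{4M},\qquad a_{ti}=\mathbf 1\{i\in A_t\}\quad(t\ge1).$$
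With $z_+=\max\{z,0\}$, define
$$c_t(\lambda)=\frac{(\lambda_t-1+\eta)_+}{\eta}\quad(t\ge1),\qquad g_i(\lambda)=\Big(\sum_{t=0}^k a_{ti}\lambda_t-\eta\Big)_+,$$
$$\beta(\theta,\lambda)=\kappa\sum_{t=0}^k\lambda_t s(\theta,\tau_t)+\nu\big(\|\lambda\|_2^2-1\big),$$
$$R(\theta,\lambda)=\beta(\theta,\lambda)+\frac12\max\Big\{\sum_{t=1}^k c_t(\lambda)f_t(\theta),\ \sum_{i=1}^M g_i(\lambda)\psi_{C_i}(\theta)\Big\}. \tag{2.6}$$

*1) Regularity:* The functions $c_t$ and $g_i$ are convex with values in $[0,1]$, and $\beta$ is strictly convex in $\lambda$. So $R$ is strictly convex in $\lambda$, and it is clearly continuous. Since $\eta\le1/2$, at most one $c_t(\lambda)$ is positive. The cells are disjoint, so both sums in (2.6) are 1-Lipschitz in $\theta$. Thus $R$ has Lipschitz constant at most $3\kappa+1/2\le1$.

*2) Local Maxima:* Fix $\lambda$. The function $\beta(\cdot,\lambda)$ is strictly increasing and strictly convex. Let $h$ be a nonnegative combination of tents of subintervals of $(0,1)$. Then $\beta+h$ is strictly convex on every interval with no apex of a tent in its interior. Also, $0$ is not a local maximizer of $\beta+h$, because $h\ge0=h(0)$. Hence every local maximizer of $\beta+h$ is an apex or the point $1$.

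A local maximizer of the maximum of two functions is a local maximizer of a function that attains the maximum there. So every local maximizer of $R(\cdot,\lambda)$ is either $1$ or the apex of a tent with a positive coefficient in (2.6).

If all $c_t(\lambda)$ vanish, this leaves at most $M+1=N$ points. If $c_t(\lambda)>0$, then $1-\lambda_t<\eta$, and so $g_i(\lambda)=0$ for every $i\notin A_t$. This leaves at most $|f_t|+|A_t|+1\le N$ points. The problem is therefore in $\mathcal P_N$.

*3) Replies:* Let $t\ge1$. At $e_t$ the first sum in (2.6) equals $f_t$. The second is at most $\sum_{i\in A_t}\psi_{C_i}\le f_t$. Hence $R(\cdot,e_t)=\kappa s(\cdot,\tau_t)+f_t/2$, as planned.

The mask $f_t$ vanishes on the support of $\tau_t$, and $1-\|\lambda\|_2^2\le2(1-\lambda_t)$. By (2.3),
$$r(\tau_t,\lambda)-r(\tau_t,e_t)\ge\kappa\sum_{u\ne t}\lambda_u d(\tau_u,\tau_t)-2\nu(1-\lambda_t)\ge\frac{\kappa d_*}2(1-\lambda_t).$$
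Thus $e_t$ is the unique Bayes rule of $\tau_t$, which proves a).

*4) Minimax Risk:* We have $-\kappa\le\beta\le5\kappa/2$. If $\theta_i$ is the center of $C_i$, then
$$\frac1M\sum_{i}R(\theta_i,\lambda)\ge-\kappa+\frac w2\Big(\sum_t\lambda_t\,\frac1M\sum_i a_{ti}-\frac1{2M}\Big).$$
The average $M^{-1}\sum_i a_{ti}$ equals $3/(4M)$ for $t=0$. For $t\ge1$ it is at least $1/M$, since $A_t\neq\emptyset$. Consequently
$$V\ge\Delta-\kappa,\qquad\text{and}\qquad \max_\theta R(\theta,\lambda)\ge2\Delta-\kappa\ \text{ if }\lambda_0=0. \tag{2.7}$$
At $e_0$, every $c_t$ is zero and every $g_i$ equals $1/(4M)$. So
$$R(\theta,e_0)\le\tfrac52\kappa+\Delta\,\mathbf 1\{\theta\in C_1\cup\dots\cup C_M\}. \tag{2.8}$$
A prior as in b) therefore satisfies
$$r(\tau)\le\tfrac52\kappa+\tfrac12\Delta\le V+\tfrac72\kappa-\tfrac12\Delta<V-\epsilon .$$
Finally, (2.8) gives $V\le\Delta+\frac52\kappa$. Hence $2\Delta-\kappa\ge V+\Delta-\frac72\kappa\ge V+3\epsilon$, and c) follows from (2.7). □

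With a one-point sample space, action space $D$, and loss $R$, this problem meets assumptions 1)–6) of [1], and its $N_0$ is at most $N$. By c), none of the replies passes the final stopping test of [1], namely $\max_\Theta R(\cdot,\delta)-r(\tau)<\epsilon$.

### B. Lower Bound Theorems

We now run an algorithm on planned replies and choose the cells afterward. On reply sequences that arise from no problem, its behavior may be defined arbitrarily, within its limits on buffer size and iterations.

**Theorem 1:** Let $N\ge4$, $1\le J<(N-1)(N-2)$, and $0<\epsilon\le1/(512N^2)$. Put
$$m=\Big\lceil\frac{N(N-1)}{J+2N-2}\Big\rceil-1 .$$
Then $m\ge1$ and
$$T(N,J,\epsilon)>\frac14\Big(\frac1{128NJ\epsilon}\Big)^{m}. \tag{2.9}$$
More precisely, consider an algorithm whose iteration count is at most the right side of (2.9). It may use a random seed from a finite set. There are a strictly convex problem in $\mathcal P_N$ and valid replies such that, with probability at least $1/2$, the output is not $\epsilon$-least favorable and every convex combination of the returned rules has maximum risk at least $V+3\epsilon$.

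*Proof:* The integer $m$ is the largest one with
$$m(J+2M)<M(M+1).$$
Since $J<M(M-1)$, we have $1\le m\le M$.

Given $S$, take the $m$ windows containing the fewest points of $S$, breaking ties by position. Let them contain $n_1,\dots,n_m$ points, so that $\sum_j n_j\le mJ/M$. Use the mask formed from all gaps in these windows. It has $\sum_j n_j+m$ tents and hides at most $m$ of the chosen cells. Thus, whatever cells are chosen,
$$|f_t|+|A_t|\le\frac{m(J+2M)}M<M+1,$$
which gives the second condition in (2.5). The mask depends only on $S$, so replies with equal priors are identical.

For each seed, run the algorithm on these planned replies. Independently of the seed, choose $C_1,\dots,C_M$ independently and uniformly within their windows. The runs do not depend on this choice.

A mask hides every cell of its $m$ windows that contains no point of $S$. By the arithmetic–geometric mean inequality and (2.2),
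$$\Pr\{A_t=\emptyset\}\le\prod_{j=1}^m\frac{n_j}K\le\Big(\frac J{MK}\Big)^m\le(128NJ\epsilon)^m .$$
So a given run has an empty $A_t$ with probability at most $1/4$. Its output gives $\bigcup_iC_i$ an expected mass of at most $1/K$. By Markov's inequality, that mass exceeds $1/2$ with probability at most $2/K\le1/4$.

Call a run *deceived* if neither event occurs. By averaging, the cells can be fixed so that the seeds of deceived runs have total probability at least $1/2$. Apply Lemma 1 to the finitely many distinct replies in these runs. In the resulting problem these runs receive only valid replies, and b) and c) give the conclusion. □

For large buffers we use the same lemma with masks that depend on the history.

**Theorem 2:** Let $N\ge4$, $J\ge N^2$, and $0<\epsilon\le1/(1536N^2J)$. Then
$$T(N,J,\epsilon)>\frac{N-1}2\cdot\frac{\ln\big(1/(1536N^2J\epsilon)\big)}{\ln(12J/N^2)}. \tag{2.10}$$
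This remains true when only strictly convex problems are allowed.

*Proof:* Put $Q=12J/N^2$ and $\ell=\ln(K/(12J))/\ln Q$. By (2.2), $\ell\ge0$ and $M\ell/2$ is at least the right side of (2.10). Consider an algorithm making at most $M\ell/2$ queries.

Initially every cell is *live*. Call a window *rich* if it has at least $12J$ live cells. When a set is submitted again, reuse its earlier mask. When a new set $S$ is submitted and at least $M/2$ windows are rich, choose a rich window containing at most $2J/M$ points of $S$.

These points lie in at most half of the window's live cells. They cut the window into at most $2J/M+1\le3J/N$ gaps. Form the mask from the $N-2$ gaps containing the most live cells, or from all the gaps if there are fewer. Cells of this window that are not hidden cease to be live. The fraction of its live cells that survive is at least
$$\frac12\min\Big\{1,\frac{(N-2)N}{3J}\Big\}\ge\frac1Q .$$

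A window chosen at most $\ell$ times is therefore still rich. At most $M/2$ windows are chosen more often than that, so every query can be answered. Moreover, each window always keeps at least $12J/Q=N^2$ live cells.

After the algorithm stops, choose in each window a live cell carrying at most half of that window's mass under the output prior. Each mask hides exactly one chosen cell and has at most $N-2$ tents. Hence (2.5) holds, and Lemma 1 shows that the algorithm fails. □

## III. AN ALGORITHM MATCHING THE LOWER BOUNDS

### A. Description of Algorithm III

Let $0<\epsilon<1$, $J\ge N$, and $L=\lceil1/\epsilon\rceil$. Let $G=\{(2j-1)/(2L):1\le j\le L\}$. A *candidate* is an $N$-tuple of points of $G$. It *avoids* a set if none of its entries lies in that set. An *$N$-interval* is a union of at most $N$ runs of consecutive points of $G$. The numbering of the algorithm continues that of [1].

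*Algorithm III:*

1) Let $\mathcal B_1=G^N$ and $n=1$.

2) Choose $\Theta^n$ from $\mathcal B_n$ by Lemma 2 below. Use part a) if $J<N^2$ and part b) otherwise. Submit $(\Theta^n,\epsilon/2)$ and receive $\tau^n$ and $R(\cdot,\delta^n)$.

3) Put $u_n=\max_{\Theta^n}R(\cdot,\delta^n)$ and $U_n=\{\theta\in G:R(\theta,\delta^n)>u_n\}$. Form $\mathcal B_{n+1}$ by deleting from $\mathcal B_n$ all candidates that avoid $U_n$.

4) If $\mathcal B_{n+1}$ is empty, output the received prior with the largest Bayes risk. Otherwise increase $n$ by one and return to step 2).

### B. Convergence Theorem for Algorithm III

**Theorem 3:** For every problem in $\mathcal P_N$ and all valid replies, Algorithm III outputs an $\epsilon$-least favorable prior. Its number of iterations is at most
$$1+(L+1)^{2N/\lfloor J/N\rfloor}\,N\ln L\qquad\text{if }N\le J<N^2, \tag{3.1}$$
$$1+\frac{N\ln L}{\ln\big((J+1)/N^2\big)}\qquad\text{if }J\ge N^2. \tag{3.2}$$

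The proof rests on the following selection lemma.

**Lemma 2:** Let $\mathcal B\subset G^N$ be nonempty. In each case below there is a nonempty $S\subset G$, with $|S|\le J$, such that every $N$-interval disjoint from $S$ is avoided by at least a fraction $p$ of $\mathcal B$:

a) $J\ge N$ and $p=(L+1)^{-2N/\lfloor J/N\rfloor}$;

b) $J\ge N^2$ and $p=1-N^2/(J+1)$.

*Proof:* a) Draw $k=\lfloor J/N\rfloor$ independent uniform members of $\mathcal B$, and let $S$ be the set of their entries. If an $N$-interval is avoided by less than a fraction $p$ of $\mathcal B$, it is disjoint from $S$ with probability less than $p^k=(L+1)^{-2N}$. There are at most $(L+1)^{2N}$ different $N$-intervals. So some outcome $S$ meets all those of this kind.

b) Give each grid point a weight equal to the mean number of its occurrences in a member of $\mathcal B$. The total weight is $N$. Scan $G$ from the left. Select a point whenever the weight accumulated since the last selection, including that point, exceeds $N/(J+1)$. Between $1$ and $J$ points are selected, and every run of unselected points has weight at most $N/(J+1)$.

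An $N$-interval disjoint from the selected set thus has weight at most $N^2/(J+1)$. Its weight is an upper bound on the fraction of candidates that meet it. □

*Proof of Theorem 3:* Consider a component of the relatively open set $\{\theta\in[0,1]:R(\theta,\delta^n)>u_n\}$. The maximum of the risk over its closure exceeds $u_n$. It is therefore attained inside the component, at a local maximizer. So there are at most $N$ components, and $U_n$ is an $N$-interval disjoint from $\Theta^n$.

By Lemma 2, $|\mathcal B_{n+1}|\le L^N(1-p)^n$. The algorithm stops once this is less than one, which gives (3.1) and (3.2).

Let $\tau^*$ and $\delta^*$ be given by definition 3) with $S=\Theta$. The prior $\tau^*$ is supported on the global maximizers of $R(\cdot,\delta^*)$, so it has at most $N$ atoms. Move each atom to a nearest grid point, a distance of at most $\epsilon/2$. Repeating entries if necessary, we obtain a candidate.

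This candidate is deleted at some iteration $n$. At each of its entries the risk of $\delta^n$ is then at most $u_n$. By the Lipschitz condition and (2.1),
$$V\le r(\tau^*,\delta^n)\le u_n+\epsilon/2<r(\tau^n)+\epsilon .$$
The output has Bayes risk at least $r(\tau^n)$. □

**Corollary 1:** Let $N\ge4$.

a) If $N\le J<(N-1)(N-2)$, then
$$\frac{N^2}{8J}\le m\le\liminf_{\epsilon\to0}\frac{\ln T(N,J,\epsilon)}{\ln(1/\epsilon)}\le\limsup_{\epsilon\to0}\frac{\ln T(N,J,\epsilon)}{\ln(1/\epsilon)}\le\frac{2N}{\lfloor J/N\rfloor}\le\frac{4N^2}J .$$

b) The least $J$ for which $T(N,J,\epsilon)=O(\log(1/\epsilon))$ as $\epsilon\to0$ lies between $(N-1)(N-2)$ and $N^2$.

c) If $J\ge2N^2$ and $\epsilon\le(1536N^2J)^{-2}$, then $T(N,J,\epsilon)$ is within absolute constant factors of
$$\frac{N\ln(1/\epsilon)}{\ln(J/N^2)}.$$

*Proof:* For a), put $x=N(N-1)/(J+2N-2)$. Then $x\ge N^2/(4J)$ and $m\ge\max\{1,x-1\}\ge x/2$. Also $\lfloor J/N\rfloor\ge J/(2N)$. The remaining inequalities come from (2.9) and (3.1). Part b) follows from (2.9) and (3.2). Part c) follows from (2.10) and (3.2), using $\ln(12z)\le5\ln z$ for $z\ge2$. □

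Two remarks follow.

1) The convex hull $D'$ of the rules returned to Algorithm III contains a rule with maximum risk at most $V+\epsilon$. To see this, take $\tau^*$ in the last part of the proof of Theorem 3 to be least favorable for $(\Theta,D',R)$, which is also in $\mathcal P_N$. The minimax risk over $D'$ is then less than $r(\tau^n)+\epsilon\le V+\epsilon$. So both conclusions of Theorem 1 are matched.

2) Theorem 3 counts iterations only. Algorithm III stores up to $L^N$ candidates, and its purpose is to show that the lower bounds have the right order.

## IV. A CLOSER LOOK AT THE SUBPROBLEM TOLERANCE

So far the tolerances have been positive but otherwise arbitrary, and any valid reply has been allowed. We now consider three other conventions.

*Example 1 (A Fixed Tolerance):* Suppose that every tolerance is at least some fixed $\xi_0>0$. Take $\kappa\le\min\{\epsilon/4,\xi_0/3\}$. Then $\rho=1$, so every planned prior is uniform on the submitted set. The modified Nelson subroutine of [1], started from the uniform prior, passes test (2.1) at its first check and returns exactly the planned reply. Theorems 1 and 2 thus hold for this particular subroutine, however small $\xi_0$ is.

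*Example 2 (Exact Replies and Convex Loss):* In Section II-A, replace $s(\theta,\tau)$ by $s(\theta)=\theta+\theta^2/2$ and set $\nu=0$. Use one vertex $e_t$ for each submitted set $S_t$, and let the planned prior be the unit mass at $\max S_t$.

Now $R(\theta,\lambda)\ge\kappa s(\theta)$ everywhere, with equality when $\lambda=e_t$ and $\theta\in S_t$. Hence $e_t$ is a Bayes rule of the planned prior, and the reply is exact. Apart from strict convexity and uniqueness, the rest of the proof of Lemma 1 is unchanged. So (2.9) and (2.10) hold over $\mathcal P_N$ even if all replies must be exact.

Exactness and strict convexity cannot both be imposed in Theorem 1. The usual argument for a single exchange shows why.

**Theorem 4:** Suppose that the problem is in $\mathcal P_N$ and strictly convex, and that all replies are exact. For $0<\epsilon<1$, an exchange algorithm with buffer $2N+1$ finds an $\epsilon$-least favorable prior within
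$$2^{N^2}\big(1+N(N^2+1)\ln\lceil1/\epsilon\rceil\big)$$
iterations.

*Proof:* A risk function takes each value at most $2N$ times. Indeed, suppose that it takes the same value at $\theta_1<\dots<\theta_{2N+1}$. Consider the $N+1$ disjoint sets
$$[0,\theta_2),\ (\theta_2,\theta_4),\ \dots,\ (\theta_{2N},1].$$
Each contains a point at which the risk equals its value at the omitted endpoints. So each contains a local maximizer, a contradiction. The prior of an exact reply is supported on a level set, and thus has at most $2N$ atoms.

We next simulate a query on a set $S$ with $|S|\le N^2$. Start from a singleton $A\subset S$, and let $\tau,\delta$ be the prior and rule returned for $A$. If $R(\cdot,\delta)\le r(\tau)$ on $S$, this is an exact reply for $S$.

Otherwise choose $\theta\in S$ with $R(\theta,\delta)>r(\tau)$. Submit $A'=\operatorname{supp}\tau\cup\{\theta\}$ and obtain $\tau',\delta'$. Then
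$$r(\tau)\le r(\tau,\delta')\le\max_{A'}R(\cdot,\delta')=r(\tau').$$
Equality throughout would make $\delta'$ a Bayes rule of $\tau$. Strict convexity would then give $\delta'=\delta$, contradicting the choice of $\theta$.

So the value increases strictly and no subset of $S$ recurs. The simulation ends within $2^{N^2}$ queries. Apply it to each query of Algorithm III with $J=N^2$, and use $\ln(1+N^{-2})\ge1/(N^2+1)$. □

The convergence theorems of [1] assume exact solutions and unique Bayes rules, so Theorem 1 does not contradict them. It shows that the logarithmic guarantee available there with a linear buffer does not survive positive tolerances.

## V. NUMERICAL VALUES OF THE BOUNDS

Table I evaluates the exponents in Theorems 1 and 3 for $N=100$. The first row is the buffer size $3N$ of [1].

**TABLE I**
*Bounds on the Exponent of $1/\epsilon$ in $T(100,J,\epsilon)$*

| $J$ | Lower bound | Upper bound |
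|---|---|---|
| 300 | 19 | 66.7 |
| 1000 | 8 | 20 |
| 3000 | 3 | 6.67 |
| 9701 | 1 | 2.07 |
| 10000 | 0 | 0 (logarithmic count) |

These are worst case values over $\mathcal P_{100}$. They do not describe the particular binomial problems of [1], for which few iterations were observed.

## VI. CONCLUSION

For Lipschitz risks on an interval that are convex in the rule and have at most $N$ local maxima, a least favorable prior needs only $N$ atoms. An exchange algorithm with positive subproblem tolerances nevertheless needs a buffer of $(1+o(1))N^2$ parameters to approximate one in logarithmically many iterations. Below that size, the optimal exponent of $1/\epsilon$ is of order $N^2/J$.

Two questions remain open. When $N\ll J\ll N^2$, our lower and upper exponents are asymptotic to $N^2/J$ and $2N^2/J$, and we have not closed this factor of two. We also do not know whether a linear buffer suffices when the risk of averaged rules may be evaluated.

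## APPENDIX
## A LOWER BOUND FOR EVERY BUFFER SIZE ON A TWO-DIMENSIONAL PARAMETER SPACE

On an interval, a mask must pay one local maximum for each gap. In the plane, all gaps can be joined to a single ridge. Let $T_2$ be defined as $T$ is, with $\Theta=[0,1]^2$ and with $R$ 1-Lipschitz in each coordinate of $\theta=(x,y)$.

**Theorem A1:** Let $N\ge4$, $J\ge1$, and $0<\epsilon\le1/(1024N^2J)$. Then
$$T_2(N,J,\epsilon)>\frac14\Big(\frac1{256NJ\epsilon}\Big)^{N-3},$$
even when only strictly convex problems are allowed.

*Proof:* Put
$$M=N-3,\qquad K=\Big\lfloor\frac1{128M^2\epsilon}\Big\rfloor,\qquad w=\frac1{2MK},\qquad\Delta=\frac w{16M},\qquad\kappa=\frac\epsilon4 .$$
Then $K\ge8J$, $K\ge1/(256M^2\epsilon)$, and $\Delta\ge4\epsilon$. Place the windows and cells on the $y$-axis. We use (2.6) with new scores, masks, and spikes.

*1) Scores and Priors:* Let $\tau^x,\tau^y$ be the marginals of $\tau$, and put
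$$\bar s(\theta,\tau)=\tfrac12\big[s(x,\tau^x)+s(y,\tau^y)\big].$$
This lies in $[0,5/2]$ and is strictly increasing and strictly convex in each coordinate. The analogue of (2.3) is positive unless both marginals agree.

For a query $(S,\xi)$, let $\sigma$ maximize $H(\sigma)=\int\bar s(\cdot,\sigma)\,d\sigma$ over priors on $S$. For $\theta\in S$ and $0<p<1$, let $\sigma_p$ mix $\sigma$ with the unit mass at $\theta$, the latter having weight $p$. By (2.3),
$$H(\sigma)\ge H(\sigma_p)\ge(1-p)H(\sigma)+p\,\bar s(\theta,\sigma_p).$$
Dividing by $p$ and letting $p\to0$ gives $\bar s(\theta,\sigma)\le H(\sigma)$.

By continuity, some prior $\tau$ near $\sigma$, with support exactly $S$, satisfies $\max_S\bar s(\cdot,\tau)-H(\tau)<\xi/\kappa$. Take this as the planned prior.

*2) Masks and Spikes:* Let $S_x,S_y$ be the projections of $S$. Since $2wJ<1/2$, there is an $x_0\in[1/4,3/4]$ at distance at least $w$ from $S_x$. Choose it as a function of $S_x$, and define
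$$f(x,y)=\max\Big\{\min\Big(\frac x{x_0},\frac{1-x}{1-x_0}\Big)\min\big(w,\operatorname{dist}(y,S_y)\big),\ \big(w-|x-x_0|\big)_+\Big\}.$$
Replace $\psi_{C_i}$ in (2.6) by $\Psi_i(x,y)=\min(x,1-x)\psi_{C_i}(y)$.

Both functions are 1-Lipschitz in each coordinate, and $f$ vanishes on $S$. Moreover, $\Psi_i\le f$ whenever $C_i\cap S_y=\emptyset$. Let $A_t$ be the set of such $i$.

Planned priors with the same marginals have the same score and mask, and they share one vertex. Let $\tau_0$ be uniform on the square. If every $A_t$ is nonempty, parts 1), 3), and 4) of the proof of Lemma 1 carry over, with the strips $[0,1]\times C_i$ in place of the cells. The spikes now have height $w/2$, attained on $x=1/2$, which accounts for the new $\Delta$.

*3) Local Maxima:* Fix $\lambda$ and $c\ge0$. For each $y$, the function $\beta+cf$ is strictly convex in $x$ on $[0,x_0]$ and on $[x_0,1]$. Also $f(0,y)=0$. Its local maximizers therefore have $x\in\{x_0,1\}$. On each of these two lines $f$ is constant, so the only possibilities are $(x_0,1)$ and $(1,1)$.

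Similarly, a local maximizer of $\beta+\frac12\sum_i g_i\Psi_i$ has $x\in\{1/2,1\}$. It is $(1,1)$, $(1/2,1)$, or one of the $M$ spike apexes. At most one mask is active in (2.6), so $R(\cdot,\lambda)$ has at most $M+3=N$ local maximizers.

*4) Choice of Cells:* Choose the cells at random as in Theorem 1. The set $A_t$ is empty only if $S_y$ meets all $M$ cells. This has probability at most
$$\Big(\frac J{MK}\Big)^M\le(256NJ\epsilon)^{N-3}.$$
The output prior gives the strips mass above $1/2$ with probability at most $2/K\le1/4$. If the iteration count is at most the stated bound, some choice of cells avoids all these events, and the algorithm fails. □

For $J\ge N$, one may submit every $N$-tuple of a midpoint grid with $\lceil2/\epsilon\rceil$ points per side, using tolerance $\epsilon/2$. The rounding argument of Theorem 3 then gives $T_2\le\lceil2/\epsilon\rceil^{2N}$. In two dimensions, therefore, no fixed buffer improves the exponent of exhaustive search by more than a constant factor.
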